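# Intrinsic Control with Delayed Futures: A Sharp Limit on Policy Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can be rewarded for the mutual information between its action and a future outcome, such as a later state, part of the trajectory, or the return. It has been proposed that one policy iteration scheme can serve every such choice. We determine when this is possible. Let $\beta$ be the probability that the outcome skips the next state but records something later. For a fixed discount, temperature $\eta$ and a large number $A$ of actions, the smallest Bellman residual that a polynomial-time algorithm can guarantee for a stationary policy is of order $\beta\eta\log A$, unless PPAD is solvable in polynomial time. Thus no efficient method beats discarding the delayed information by more than a constant factor. This holds for a single agent in a known, fully observed MDP. For the state two steps ahead, three actions already give PPAD-completeness. For that outcome we also show, with no complexity assumption, that the proposed iteration can fail to converge from almost every start, and that no smooth local update rule is always exponentially stable.

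## 1 Introduction

Mutual information between actions and their consequences is a common signal in reinforcement learning (RL). The consequence may be the next state [1], a state sampled from the discounted future [2], or the return [3]. Distant outcomes are attractive because they ignore effects that soon disappear.

Generative Intrinsic Optimization (GIO) [4] places these choices in one objective and proposes a policy iteration scheme for it. Its convergence theorem is stated for an arbitrary future. However, it assumes that a series built from the iterates and the optimal policy converges. This leaves open which futures admit efficient policy iteration.

The difficulty is that a delayed outcome reaches the agent through its own later decisions. The policy chooses the input of a channel at one state and shapes that channel at other states. We show that this feedback can encode any problem in PPAD, the class for which computing a Nash equilibrium is complete.

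Our main result, Theorem 4.3, covers every subsequence of the trajectory, every law of a sampled future state, and every multi-step return. It gives upper and lower bounds that match up to a factor depending only on the discount. Section 5 treats the two-step future, where small examples give unconditional obstructions. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, a transition kernel $P$, and a reward $r(s,a)$. We write $A=|\mathcal A|$. The discount $\gamma\in(0,1)$ and temperature $\eta>0$ are fixed rationals. Algorithms receive $P$ and $r$ as rational tables. Policies are stationary, and $\pi_s=\pi(\cdot|s)$. Logarithms are natural.

For an input law $p$ and a channel $W$, let $pW$ be the output law and $I(p,W)$ the mutual information. Entropy and relative entropy are denoted by $H$ and $D_{\rm KL}$.

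**Information Seeking RL.** A *future* $\mathcal F_t$ is a possibly randomized function of $(r_t,s_{t+1},r_{t+1},s_{t+2},\dots)$. Let $W_s^\pi(\cdot|a)$ be its law when $s_t=s$, $a_t=a$, and later actions follow $\pi$. The objective of [4] is

$$V^\pi(s)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\big(r_t+\eta I(\pi_{s_t},W^\pi_{s_t})\big)\,\Big|\,s_0=s\Big].$$

Put $Q^\pi=r+\gamma PV^\pi$ and

$$B_s^\pi(p)=\langle p,Q^\pi(s,\cdot)\rangle+\eta I(p,W_s^\pi).$$

Then $V^\pi(s)=B_s^\pi(\pi_s)$.

## 3 Mutual Information and Delay

We consider three families of futures. Each random draw below is independent of the trajectory, and its law does not depend on the MDP.

1. **Subsequence.** Draw a set of positions in $(r_t,s_{t+1},r_{t+1},\dots)$ and report the set together with its entries. The draw is *immediate* if it includes $s_{t+1}$. It is *delayed* if it omits $s_{t+1}$ but includes a later position. Otherwise it records at most $r_t$ and is called *empty*.
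2. **Sampled state.** Draw $\Delta\ge1$ and report only $s_{t+\Delta}$. The draw is immediate if $\Delta=1$ and delayed otherwise. Geometric $\Delta$ gives the discounted future state.
3. **Return.** Report $\sum_{k<n}\gamma^kr_{t+k}$, where $2\le n\le\infty$. This is always delayed.

From now on every future belongs to one of these families. Define

$$\alpha=\Pr(\text{immediate}),\qquad \beta=\Pr(\text{delayed}).$$

We assume that the type of the draw and the event that $r_t$ is recorded have a rational joint law. A future is *finitary* if it uses a bounded number of steps and rational probabilities, or if it is a sampled state with a rational geometric law.

## 4 Intrinsic Policy Iteration

For a policy of full support, define the score

$$g_s^\pi(a)=Q^\pi(s,a)+\eta D_{\rm KL}\big(W_s^\pi(\cdot|a)\,\|\,\pi_sW_s^\pi\big).$$

By Bayes' rule, the softmax update of GIO is

$$\pi_{k+1}(a|s)=\frac{\pi_k(a|s)\exp\big(g_s^{\pi_k}(a)/\eta\big)}{Z_k(s)}.\tag{1}$$

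Policy iteration seeks a policy that cannot be improved against its own evaluation. We measure this by the *Bellman residual*

$$\operatorname{res}(\pi)=\max_s\Big(\max_pB_s^\pi(p)-V^\pi(s)\Big).$$

A policy is *$\varepsilon$-stable* if $\operatorname{res}(\pi)\le\varepsilon$, and *stable* if its residual is zero.

**Proposition 4.1.** *For a finitary future, if (1) converges from a policy of full support, then its limit is stable.*

Without delay, the iteration needs no further assumption. The following combines Arimoto's argument [5] with the usual analysis of policy mirror descent [7], and is included for completeness.

**Proposition 4.2.** *If $\beta=0$, some policy $\pi^\star$ is optimal at every state. From the uniform policy, (1) satisfies*

$$\operatorname{res}(\pi_K)\le\|V^{\pi^\star}-V^{\pi_K}\|_\infty\le\frac{\gamma\|V^{\pi^\star}-V^{\pi_0}\|_\infty+\eta\log A}{(1-\gamma)K}.$$

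When $\beta>0$, one can discard the delayed draws and solve the remaining problem. Our main theorem says that this is optimal up to a constant factor.

**Theorem 4.3.** *Fix a future, a discount $\gamma$ and a temperature $\eta$.*

1. *In time polynomial in the size of the MDP and $1/\varepsilon$, one can find a policy with*
$$\operatorname{res}(\pi)\le\frac{\eta(\beta\log A+\log2)}{1-\gamma}+\varepsilon.$$
*If $\beta=0$, the first term can be omitted.*
2. *If $\beta>0$, then for every sufficiently large even $A$ it is PPAD-hard to find a policy with*
$$\operatorname{res}(\pi)\le10^{-7}\beta\eta\log A.$$
*If every delayed draw records a state, this holds even with $r\equiv0$.*
3. *For a finitary future, finding an $\varepsilon$-stable policy for a given $\varepsilon>0$ is in PPAD.*

Part 2 applies to every algorithm, including those that know the dynamics and compute exact posteriors. Better model learning therefore cannot remove the obstruction.

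## 5 The Two-Step Future

The number of actions in Theorem 4.3(2) is a very large constant. For $\mathcal F_t=s_{t+2}$, three actions suffice. Throughout this section we use this future and set $\varepsilon_0=\eta/1500$.

### 5.1 Hardness with Three Actions

**Theorem 5.1.** *With $A=3$, finding an $\varepsilon_0$-stable policy is PPAD-complete.*

The same construction gives two unconditional failures of (1).

**Theorem 5.2.** *Let $A=3$.*

1. *There is an eight-state MDP with a unique stable policy on which (1) fails to converge from almost every initial policy.*
2. *For every $n$ there is an MDP with $n+6$ states, acyclic apart from one absorbing state, on which (1) needs at least $(67/66)^n$ iterations from the uniform policy to become $\varepsilon_0$-stable.*

### 5.2 Other Policy Improvement Rules

One might try to repair (1) by damping, momentum or optimism. A *local rule* keeps an internal vector $z$ at each state. It plays $G(z)$, observes $u=(Q^\pi(s,\cdot),W_s^\pi)$, and replaces $z$ by $F(z,u)$. The maps $F$ and $G$ are the same at every state.

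The rule is *consistent* if it can rest at a best response. Precisely, for each $u$ there is a continuous map $p\mapsto z(u,p)$, defined on the full-support maximizers of $B_s^\pi$, such that

$$G(z(u,p))=p,\qquad F(z(u,p),u)=z(u,p).$$

We require $F$ and $G$ to be continuously differentiable near these points whenever the channel has positive entries.

**Theorem 5.3.** *There are three-action MDPs $\mathcal M_N$, for odd $N\ge3$, each with $N$ decision states and a unique stable policy, with the following property. For every consistent local rule and all sufficiently large odd $N$, the Jacobian of the joint update at the corresponding rest point has spectral radius at least one. In particular, that rest point is not exponentially stable.*

### 5.3 Optimal Policies

With delay, stability and optimality are different goals. The second is hard for a simpler reason.

**Proposition 5.4.** *With $A=2$ and $r\equiv0$, it is NP-hard to approximate the optimal value from a given initial distribution within any constant factor greater than $16/17$. On these instances, (1) started from the uniform policy has value zero forever.*

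In particular, the series assumption in the convergence theorem of [4] cannot be dropped.

## 6 Related Work

**Intrinsic Motivation.** Empowerment is the capacity of the channel from actions to later states [8]. The closest positive result is that of Leibfried, Pascual-Díaz and Grau-Moya [1]. They combine reward with one-step empowerment and use the Blahut–Arimoto algorithm [5, 6] inside value iteration. Their channel is fixed by the environment, so the information term is a regularizer of the kind studied in [9]. This is the case $\beta=0$.

**Incorporating the Future.** Posteriors of an action given a later state or the return underlie hindsight credit assignment [10, 3]. Information about a discounted future state is used in [2] and, with skills as inputs, in [11]. The objective and update studied here are due to Ma [4]. Policy iteration has also been studied for time-inconsistent control, with convergence results [12] and a periodic counterexample [13]. Hardness of entropy objectives in MDPs appears in [14]. We know of no earlier PPAD-hardness result for information-based intrinsic rewards.

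**Equilibrium Computation.** Our reductions start from Pure-Circuit and follow the threshold encoding of its gates in [15]. Stationary equilibria of stochastic games are PPAD-hard [16, 17], but those results use players with different rewards. Here there is one agent, and the interaction is carried by its information channel. The ring in Section 5 is modeled on Jordan's game [18]. Theorem 5.3 is in the spirit of the impossibility results for uncoupled dynamics [19, 20]. The chain in Theorem 5.2(2) resembles the exponential lower bound for softmax policy gradient [21].

## 7 Conclusion

For the futures considered here, intrinsic policy iteration is tractable exactly when $\beta=0$, unless PPAD is solvable in polynomial time. Otherwise the attainable residual is of order $\beta\eta\log A$ for fixed $\gamma$ and large $A$.

The lower bounds concern worst-case MDPs and stationary policies. With a finitary future, one can fix the policy from time $T$ onward and choose the earlier decisions by backward induction. This makes the residual arbitrarily small at all earlier times, at the price of a time-dependent policy. We leave open the sharp dependence on $\gamma$ and the complexity of stability with two actions.

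## A Proofs of Propositions 4.1 and 4.2

Fix a state and suppress it. A subscript $k$ refers to $\pi_k$. For every action law $p$, direct expansion gives

$$\langle p,g_k\rangle=B_k(p)+\eta D_{\rm KL}(pW_k\|\pi_kW_k),\tag{2}$$

$$\eta\log Z_k=\langle p,g_k\rangle-\eta D_{\rm KL}(p\|\pi_k)+\eta D_{\rm KL}(p\|\pi_{k+1}).\tag{3}$$

*Proof of Proposition 4.1.* Suppose $\pi_k\to\pi$. A finitary future has finitely many outcomes, and its channel is continuous in the policy. Hence $B_k(p)\to B^\pi(p)$ and $V_k\to V^\pi$.

Let $K$ bound every $|Q_k|$. The divergence in $g_k(a)$ lies in $[0,-\log\pi_k(a)]$. Therefore $\pi_{k+1}(a)\ge c\,\pi_k(a)$ with $c=e^{-2K/\eta}/A$. Taking $p=\pi_k$ in (3) gives

$$0\le\log Z_k-V_k/\eta=D_{\rm KL}(\pi_k\|\pi_{k+1})\le\|\pi_k-\pi_{k+1}\|_1/c\longrightarrow0.$$

If $B^\pi(p)>V^\pi$ for some $p$, then by (2) and (3), $D_{\rm KL}(p\|\pi_k)$ eventually decreases by a fixed positive amount at each step. This contradicts its nonnegativity. ∎

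*Proof of Proposition 4.2.* Since $\beta=0$, the recorded part of $(r_t,s_{t+1})$ is a sufficient statistic of $\mathcal F_t$ for $a_t$. We may therefore replace $W_s^\pi$ by a channel independent of $\pi$. The operator

$$(\mathcal TV)(s)=\max_p\big\{\langle p,(r+\gamma PV)(s,\cdot)\rangle+\eta I(p,W_s)\big\}$$

is then a monotone contraction. Its fixed point $V^\star$ dominates every $V^\pi$ and is attained by a greedy policy $\pi^\star$. The bound on the residual follows from $\mathcal TV^\pi\le V^\star$.

Apply (2) and (3) with $p=\pi_k$, and then with $p=\pi_{k+1}$ using data processing. This gives $V_k\le\eta\log Z_k\le B_k(\pi_{k+1})$ at every state. Monotonicity of policy evaluation then gives $B_k(\pi_{k+1})\le V_{k+1}$.

Put $\delta_k=V^\star-V_k$, and let $P^\star$ be the state kernel of $\pi^\star$. Since $B_k(\pi^\star)=V^\star-\gamma P^\star\delta_k$, taking $p=\pi^\star$ yields

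$$\delta_{k+1}\le\gamma P^\star\delta_k+\eta\big(D_{\rm KL}(\pi^\star\|\pi_k)-D_{\rm KL}(\pi^\star\|\pi_{k+1})\big).$$

Thus $\Sigma=\sum_{k=1}^K\delta_k$ satisfies $\Sigma\le\gamma P^\star(\delta_0+\Sigma)+\eta\log A$. Take the maximum over states and use $K\delta_K\le\Sigma$. ∎

## B Proof of Theorem 4.3

We use the elementary bound

$$|I(X;Y)-I(X;Y|E)|\le H(E).\tag{4}$$

### B.1 The Upper Bound

If $\beta=0$, run value iteration with the contraction $\mathcal T$ above. Each backup is a capacity problem with a linear bonus, which the Blahut–Arimoto algorithm solves in time polynomial in its size and the inverse accuracy.

In general, let $\mathcal F^0$ equal $\mathcal F$ when the draw is not delayed, and a blank symbol otherwise. This future has no delay, so we can compute a policy $\pi$ that is $\varepsilon$-stable for it. Apply (4) to the indicator of a delayed draw. For every state and action law,

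$$-\log2\le I(a;\mathcal F)-I(a;\mathcal F^0)\le\beta\log A.$$

Mark the quantities for $\mathcal F^0$ by a superscript $0$. Summing over time gives

$$V^\pi\ge V^{0,\pi}-\frac{\eta\log2}{1-\gamma},\qquad B_s^\pi(p)\le B_s^{0,\pi}(p)+\frac{\eta\beta\log A}{1-\gamma}.$$

Since $B_s^{0,\pi}(p)\le V^{0,\pi}(s)+\varepsilon$, part 1 follows. ∎

### B.2 The Lower Bound

A Pure-Circuit instance consists of nodes and gates, with each node the output of exactly one gate. Cycles are allowed. A solution assigns a value in $\{0,1,\bot\}$ to each node, subject to the following constraints.

- **NOR**, with inputs $u,v$ and output $w$. If both inputs are $0$, then $w=1$. If either input is $1$, then $w=0$.
- **PURIFY**, with input $u$ and outputs $v,w$. At least one output is in $\{0,1\}$. If $u\in\{0,1\}$, both outputs equal $u$.

Finding a solution is PPAD-complete [15].

In our MDP, each node chooses one of two routes for sending a message. The same choice decides whether it preserves or erases the message it has received.

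**Parameters.** Write $A=2M$ and set

$$L=\log M,\qquad\lambda=1/800,\qquad U=\eta\beta\lambda^2L.$$

Take $M$ large enough that $\eta\log8\le U$. This also gives $(\log2)/L\le0.05$. Choose a rational $\rho$ with $0<\rho\le(1-\gamma)U$. If every delayed draw records a state, take $\rho=0$ instead. Since $10^{-7}\beta\eta\log A\le U$, it suffices to decode a solution from any $U$-stable policy.

**The MDP.** Add two constant nodes $\mathbf0$ and $\mathbf1$. Each node $v$ has two *routes* $T_0(v)$ and $T_1(v)$, which are distributions on nodes. Let $[\theta]$ be the route with mass $\theta$ on $\mathbf1$ and mass $1-\theta$ on $\mathbf0$.

| Node | $T_0$ | $T_1$ |
|---|---|---|
| Output of NOR | uniform on the two inputs | $[1/4]$ |
| First output of PURIFY | $[1/4]$ | the input |
| Second output of PURIFY | $[3/4]$ | the input |
| Constant node | $[0]$ | $[0]$ |

The *node states* are the pairs $(v,m)$ with $m\in\{1,\dots,M\}$. There are also absorbing states $o_y$ for $0\le y\le M$, where every action pays $\rho y/M$.

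An action is a pair $(b,m')\in\{0,1\}\times\{1,\dots,M\}$. At $(v,m)$, define $y=bm$ for an ordinary node, $y=0$ for $\mathbf0$, and $y=m$ for $\mathbf1$. The reward is $\rho y/M$. With probability $1-\lambda$, the next state is $o_y$. With probability $\lambda$, the agent *sends* its message: it moves to $(u,m')$ with $u\sim T_b(v)$. This MDP has polynomial size.

**Step 1: the quality of a route.** Fix a $U$-stable policy $\pi$. Let $k_u(m)$ be the probability that $y=m$ at $(u,m)$, and put $k_T(m)=\mathbb E_{u\sim T}k_u(m)$. Let $\mathcal E_T$ be the channel that outputs its input $m$ with probability $k_T(m)$, and outputs $0$ otherwise. For a message law $q$, define

$$\sigma_T(q)=\frac{\alpha H(q)+\beta I(q,\mathcal E_T)}{L},\qquad\kappa(T)=\max_q\sigma_T(q).$$

Then $\kappa(T)\in[\alpha,\alpha+\beta]$, $\kappa([\theta])=\alpha+\beta\theta$, and

$$\alpha+\beta\min_mk_T(m)\le\kappa(T)\le\alpha+\beta\big(\max_mk_T(m)+0.05\big).\tag{5}$$

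For the lower bound, take uniform $q$ and erase further until every message survives with probability $\min_m k_T(m)$. For the upper bound, the output entropy is at most $\log2+L\max_m k_T(m)$.

**Step 2: the information term.** At a node state $(v,m)$, consider any action law $p$. Write it as $\Pr(b)=x_b$ and $m'|b\sim q_b$. Split the randomness into four cases, whose probabilities do not depend on the action.

| Case | Probability | Information given $b$ and the case |
|---|---|---|
| No send, or an empty draw | $1-\lambda(\alpha+\beta)$ | $0$ |
| Send, immediate draw | $\lambda\alpha$ | $H(q_b)$ |
| Send, delayed draw, no second send | $\lambda\beta(1-\lambda)$ | $I(q_b,\mathcal E_{T_b(v)})$ |
| Send, delayed draw, second send | $\lambda^2\beta$ | between $0$ and $L$ |

In the first case the future is independent of $m'$. In the second it contains $(u,m')$.

In the third case, let $y'$ be the output of the receiving node, which is distributed as $\mathcal E_{T_b(v)}(\cdot|m')$. The reward $r_t$ is determined by $b$ and the current state. All later rewards equal $\rho y'/M$, and all states from $s_{t+2}$ onward equal $o_{y'}$. A delayed future is therefore a function of $y'$ and the draw, and it determines $y'$. For a return this uses $n\ge2$ and $\gamma,\rho>0$.

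The pair consisting of $b$ and the case has at most eight values. By (4),

$$\Big|\eta I(p,W^\pi_{(v,m)})-\eta\lambda L\sum_bx_b\sigma_{T_b(v)}(q_b)\Big|\le\eta\beta\lambda^2L+\eta\log8\le2U.\tag{6}$$

**Step 3: the continuation values.** Let $\Omega$ be the difference between the largest and smallest values of $V^\pi$ on node states. Absorbing states give no information reward. Hence all values of $Q^\pi$ at node states lie in one interval of length

$$\lambda\Omega+\rho/(1-\gamma)\le\lambda\Omega+U.$$

Together with (6), this shows that

$$B^\pi_{(v,m)}(p)-\eta\lambda L\sum_bx_b\sigma_{T_b(v)}(q_b)\tag{7}$$

lies in one interval of length $\Lambda=\lambda\Omega+5U$, for all $v$, $m$ and $p$.

By stability, $V^\pi(v,m)$ lies at most $U$ below $\max_pB^\pi_{(v,m)}(p)$. Since every $\kappa(T)$ lies in $[\alpha,\alpha+\beta]$,

$$\Omega\le\eta\lambda L\beta+\Lambda+U=U/\lambda+\lambda\Omega+6U.$$

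Thus $\lambda\Omega\le(1+6\lambda)U/(1-\lambda)\le2U$, and $\Lambda\le7U$.

**Step 4: each node compares its routes.** Let $x_b$ now be the probabilities used by $\pi$ at $(v,m)$. Compare $\pi$ with the law that always takes the better route and uses its best message law. By (7) and stability,

$$\max_b\kappa(T_b(v))-\sum_bx_b\kappa(T_b(v))\le\frac{\Lambda+U}{\eta\lambda L}\le8\beta\lambda=0.01\beta.$$

So if one route has quality at least $0.1\beta$ above the other, then $\pi$ takes it with probability at least $0.9$, for every $m$.

**Step 5: decoding.** Assign $1$ to $v$ if $k_v(m)\ge0.9$ for all $m$. Assign $0$ if $k_v(m)\le0.1$ for all $m$, and assign $\bot$ otherwise. Write $\bar\kappa=(\kappa-\alpha)/\beta$. We check the gates using (5) and Step 4.

At a NOR output, $\bar\kappa(T_1)=0.25$. If both inputs are $0$, then $\bar\kappa(T_0)\le0.15$, so the output is $1$. If either input is $1$, then $\bar\kappa(T_0)\ge0.45$, so the output is $0$.

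At a PURIFY gate, both outputs compare the same number $\bar\kappa(u)$ with a threshold. If $\bar\kappa(u)\ge1/2$, the first output is $1$. Otherwise the second output is $0$. If $u=0$, then $\bar\kappa(u)\le0.15$ and both outputs are $0$. If $u=1$, then $\bar\kappa(u)\ge0.9$ and both outputs are $1$.

All gates are satisfied, which proves part 2. ∎

### B.3 Membership in PPAD

We use the computational form of Brouwer's theorem [22, 23]. Suppose a self-map $\Psi$ of a product of simplices can be evaluated to $k$ bits in polynomial time. Suppose also that inputs within $2^{-\operatorname{poly}(\text{size},k)}$ have images within $2^{-k}$. Then finding $\pi$ with $\|\Psi(\pi)-\pi\|_\infty\le\zeta$ is in PPAD.

Let $\Delta_\tau$ be the simplex of action laws whose entries are all at least $\tau$. On $\Delta_\tau^{\mathcal S}$, let $\Psi(\pi)_s$ be the Euclidean projection of $\pi_s+g_s^\pi$ onto $\Delta_\tau$.

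For a fixed finitary future, the channel has polynomially many outcomes. Its entries are Lipschitz in $\pi$, and are computed by enumerating paths or solving a linear system. On the region $0\le w\le1$, $\tau w\le\bar w\le1$, the function $w\log(w/\bar w)$ is Hölder continuous with exponent $1/2$ and constant $O(1/\tau)$. Hence $Q^\pi$, $g^\pi$ and $\Psi$ have the required computability and continuity.

The scores are bounded in absolute value by

$$\Gamma=\frac{\|r\|_\infty+\eta\log A}{1-\gamma}+\eta\log\frac1\tau.$$

At a $\zeta$-approximate fixed point, the projection inequality gives $\langle g_s^\pi,p-\pi_s\rangle\le\zeta(2+A\Gamma)$ for all $p\in\Delta_\tau$. Every action law is within $2A\tau$ of $\Delta_\tau$ in $\ell_1$. By (2),

$$\operatorname{res}(\pi)\le\zeta(2+A\Gamma)+2A\tau\Gamma.$$

Values of $\tau$ and $\zeta$ with polynomially many bits make this at most $\varepsilon$. ∎

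## C Proof of Theorem 5.1

**The three-action construction.** There are five auxiliary states, with transitions $e_\pm\to f_\pm\to o$ and $o$ absorbing. At these states rewards are zero and actions have no effect, so we identify policies that differ only there.

Each remaining state is a node $v$, with a threshold $\theta_v\in(0,1)$ and a distribution $T(v)$ on the nodes and $o$. The actions are $a\in\{+1,-1,0\}$. From $v$, one of three branches is taken, each with probability $1/3$.

1. Move to a state drawn from $T(v)$.
2. Move to $e_\pm$ with probability $(1\pm a)/2$.
3. If $a\ne0$, move to $f_+$ or $f_-$ uniformly. If $a=0$, move to $o$.

Define

$$\psi(z)=\tfrac{1+z}2\log(1+z)+\tfrac{1-z}2\log(1-z),\qquad\mu(y)=\frac3{3+y},\qquad C(y)=\frac{\psi(\mu(y))}{3\mu(y)}.$$

Action $0$ pays $\eta C(\theta_v)$, and the other actions pay zero. Differentiation gives

$$C'(y)=\tfrac1{18}\log\big(1-\mu(y)^2\big)\le-\tfrac1{22}\quad(0<y\le1),\qquad0\le C\le C(0)<\tfrac14.\tag{8}$$

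For a policy, put $x_v=\pi(+1|v)+\pi(-1|v)$ and $d_v=\pi(+1|v)-\pi(-1|v)$. Let $y_v=\mathbb E_{u\sim T(v)}x_u$, where $x_o=0$. Then

$$\Pr(s_{t+2}=f_\pm\mid v,a)=\frac{1\pm a}6+\frac{y_v}{18},$$

and the probabilities of all other outcomes are independent of $a$. Writing $\mu=\mu(y_v)$, the channel thus outputs a sign with probability $1/(3\mu)$, and that sign has mean $a\mu$.

Auxiliary states have value zero, so the continuation value is the same for all three actions. For an action law $p$ with coordinates $(x,d)$, we obtain

$$B_v^\pi(p)=K_v+\eta\Big[x\big(C(y_v)-C(\theta_v)\big)-\frac{\psi(\mu d)}{3\mu}\Big],\tag{9}$$

where $K_v$ does not depend on $p$. The scores satisfy

$$\frac{g_v^\pi(\pm1)-g_v^\pi(0)}\eta=C(y_v)-C(\theta_v)\mp\tfrac13\operatorname{artanh}(\mu d_v).\tag{10}$$

Since $\psi\ge0$ and $22/(1500\cdot0.149)<0.1$, (8) and (9) show that every $\varepsilon_0$-stable policy obeys

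$$y_v\le\theta_v-0.149\ \Rightarrow\ x_v\ge0.9,\qquad y_v\ge\theta_v+0.149\ \Rightarrow\ x_v\le0.1.\tag{11}$$

**The reduction.** Decode $x_v\ge0.9$ as $1$, $x_v\le0.1$ as $0$, and other values as $\bot$.

For a NOR output, let $T$ be uniform on the inputs and take $\theta=1/4$. Two zero inputs give $y\le0.1$, and an input equal to one gives $y\ge0.45$. Thus (11) enforces the gate.

For a PURIFY gate with input $u$, add a node $\bar u$ with $T(\bar u)=u$ and threshold $1/2$. Let both outputs have $T=\bar u$, with thresholds $1/4$ and $3/4$. The number $x_{\bar u}$ is at distance at least $1/4$ from one threshold, so one output is in $\{0,1\}$. If $u\in\{0,1\}$, two applications of (11) show that both outputs equal $u$.

Every margin used is at least $0.15$. We can therefore move each threshold by at most $0.001$ to make its reward rational. This proves hardness, and Theorem 4.3(3) gives membership. ∎

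## D Proof of Theorem 5.2

### D.1 The Ring

For odd $N\ge3$, let $\mathcal M_N$ have nodes $i\in\mathbb Z_N$, with $T(i)=i+1$ and $\theta_i=1/2$.

By (9), a stable policy has $d_i=0$. It has $x_i=1$ if $x_{i+1}<1/2$, and $x_i=0$ if $x_{i+1}>1/2$. If some $x_i\ne1/2$, going once around the odd ring puts $x_i$ on the opposite side of $1/2$, a contradiction. So the unique stable policy $\pi^\circ$ has $x_i=1/2$ and $d_i=0$ for all $i$.

Take $N=3$, which gives eight states. By (10), the linearization of (1) at $\pi^\circ$ is

$$\delta d_i'=\tfrac67\,\delta d_i,\qquad\delta x_i'=\delta x_i-c\,\delta x_{i+1},\qquad c=\tfrac1{72}\log\tfrac{49}{13}\in(0,1).$$

Its eigenvalues are $6/7$ and $1-c\omega$, where $\omega^3=1$. All are nonzero. Two have squared modulus $1+c+c^2>1$.

We finish with the argument of [25]. By the center-stable manifold theorem [24, Theorem III.7], an orbit that stays sufficiently near $\pi^\circ$ lies in a submanifold of codimension two. The update is real analytic on the connected set of full-support policies, and its Jacobian determinant is not identically zero. It is therefore a local diffeomorphism almost everywhere, so preimages of null sets are null. Hence the initial policies that converge to $\pi^\circ$ form a null set. Proposition 4.1 excludes every other limit. ∎

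### D.2 The Chain

Take nodes $0,\dots,n$, with $T(0)=o$ and $T(i)=i-1$. Let $\theta_i=1/2$ for even $i$ and $\theta_i=3/4$ for odd $i$.

The uniform policy has $x_i=2/3$ and $d_i=0$. By (10), $d_i$ stays zero, and each iteration adds $C(y_i)-C(\theta_i)$ to the log-odds of $x_i$. Define

$$\ell_i(k)=(-1)^i\Big(\log\frac{x_i(k)}{1-x_i(k)}-\log2\Big),$$

and let $t_i$ be the first $k$ with $\ell_i(k)>0$. Then $\ell_i(0)=0$ and $t_0=1$.

Let $i\ge1$ and $k<t_{i-1}$. We have $x_{i-1}(k)\le2/3$ if $i$ is odd, and $x_{i-1}(k)\ge2/3$ if $i$ is even. In both cases (8) shows that $\ell_i$ decreases by at least $1/(12\cdot22)$. Thus $\ell_i(t_{i-1})\le-t_{i-1}/264$.

No iteration changes $\ell_i$ by more than $1/4$. Therefore $t_i\ge(1+1/66)\,t_{i-1}$, and $t_n\ge(67/66)^n$.

By (11) and induction, an $\varepsilon_0$-stable policy has $x_i\ge0.9$ for even $i$ and $x_i\le0.1$ for odd $i$. In particular it has $\ell_n>0$, which does not happen before iteration $t_n$. ∎

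## E Proof of Theorem 5.3

Use the rings $\mathcal M_N$. At node $i$, list the outcomes in the order $f_+,f_-,e_+,e_-,o,i+2$. Under $\pi^\circ$, every node observes the same data $u^\circ$. These data are independent of $N$, and the channel has positive entries. Let $z^\circ=z(u^\circ,\pi_i^\circ)$. The rest point in the theorem is $(z^\circ,\dots,z^\circ)$.

By (9), every action law with $d=0$ is a best response to $u^\circ$. Consistency therefore makes $z^\circ$ a non-isolated fixed point of $F(\cdot,u^\circ)$. By the inverse function theorem, the derivative $F_z$ at $(z^\circ,u^\circ)$ has eigenvalue one.

The channel at node $i$ depends only on $\pi_{i+1}$. If $R(\pi_i,\pi_{i+1})$ denotes the expected augmented reward at node $i$, then

$$Q^\pi(i,a)=r(i,a)+\sum_{k\ge1}(\gamma/3)^kR(\pi_{i+k},\pi_{i+k+1}).$$

The linearized data thus have the form $\delta u_i=\sum_{k\ge1}L_k\,\delta\pi_{i+k}$. The matrices $L_k$ are independent of $N$ and have norm $O(3^{-k})$. Define

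$$J(\omega)=F_z+F_u\Big(\sum_{k\ge1}\omega^kL_k\Big)G_z,$$

which is holomorphic for $|\omega|<3$. The joint Jacobian is block circulant, so its spectrum contains that of $J(\omega)$ for every $N$th root of unity $\omega$.

The spectral radius $\varrho(\omega)$ of a holomorphic matrix function is continuous and subharmonic [26]. Here $\varrho(0)\ge1$, because $J(0)=F_z$.

If $\varrho>1$ somewhere on the unit circle, then $\varrho>1$ on an arc. That arc contains an $N$th root of unity for all large $N$. Otherwise $\varrho\le1$ on the circle, and the maximum principle forces $\varrho\equiv1$ on the closed disc. In both cases the joint Jacobian has spectral radius at least one for all large odd $N$. ∎

## F Proof of Proposition 5.4

Given a graph with edge set $E$, create a state for each edge and each vertex, and start at a uniformly random edge. At an edge, the two actions lead to its two endpoints. At a vertex, they lead to two common states $f_0$ and $f_1$. Both of these lead to one absorbing state. Only edge states can earn information about $s_{t+2}$.

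Mutual information is convex in the channel, and each edge channel is affine in the vertex policies. An optimum is therefore attained with deterministic vertex policies, which define a cut. An uncut edge earns zero. A cut edge earns at most $\eta\log2$, with equality under the uniform action law. The optimal value is

$$\eta\log2\cdot\frac{\operatorname{MaxCut}}{|E|}.$$

Approximating Max-Cut within any constant factor greater than $16/17$ is NP-hard [27].

Under the uniform policy, every channel is independent of its input, so all values and scores are zero. Update (1) therefore leaves that policy unchanged. ∎
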